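\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Convergence Proof \\ for L1-norm Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the theorem of Kim and Klabjan that their fixed-point algorithm for L1-norm kernel PCA terminates and that its objective values converge linearly. Each iteration is a shrinking followed by an orthogonal projection, so it shortens every vector that it moves. Termination and the linear rate both follow in a few lines, for every kernel and every starting point. Their further claim that the output is always locally optimal is false as stated: on four points in the plane, the algorithm returns the worst direction. We prove that the claim holds exactly when no observation is orthogonal to the output, and that a rule changing one sign makes it hold in all cases.
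\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{P}{rincipal} component analysis (PCA) summarizes data by the directions along which they spread the most. In its classical form it sees only linear structure, and a few distant observations can determine its answer. Each weakness has a standard remedy.

{\bf Kernel PCA} The observations are mapped into a feature space, which is accessed only through inner products \cite{scholkopf}.

{\bf $L_1$-norm PCA} Spread is measured by the absolute values of the projections instead of their squares, which gives outliers less weight \cite{kwak}.

Kim and Klabjan \cite{kim} use both remedies together and study an algorithm that needs one product with the kernel matrix per iteration. Their main result is finite termination with a linear rate of convergence \cite[Theorems 1 and 2]{kim}. They also assert that the output is locally optimal \cite[Theorem 3]{kim}. This paper revisits that analysis and contributes the following.

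\begin{enumerate}
\item[1.] We derive termination and the linear rate, with no added hypothesis, from one projection identity. The argument covers \emph{ties}, that is, observations orthogonal to an iterate, which the original rate proof passes over.
\item[2.] In the absence of ties, we recover the constant that appears in the original proof, which does not depend on the starting point. With ties, such a constant need not exist.
\item[3.] We disprove the unconditional claim of local optimality, replace it by a necessary and sufficient condition, and restore it by a small change to the algorithm.
\end{enumerate}

Section \ref{related} compares our argument with earlier ones. Sections \ref{formulations} and \ref{algorithm} recall the problem and the algorithm. The proofs are in Section \ref{convergence}, and two examples in Section \ref{examples} show why ties matter.

\section{Related Work} \label{related}

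For the linear kernel, the iteration is due to Kwak \cite{kwak}, and it is extended to several components in \cite{nie}. It belongs to the family of generalized power methods \cite{boyd,journee}. It is also the parallel update of a symmetric threshold network, for which convergence proofs by an energy function are classical \cite{goles}. Termination alone thus has short proofs, and we borrow their principle that a strictly monotone sequence in a finite set must end. Our concern is to obtain the rate of \cite{kim} from the same step.

The only earlier proof of that rate known to us is the one in \cite{kim}. It inserts an auxiliary point between consecutive iterates. One half-step is bounded by the Cauchy--Schwarz inequality and the other by an estimate on a double sum of kernel entries. The equality case of the first bound is then used to exclude cycles, and that of the second is used in an induction on optimality gaps. Our lemma describes the same two half-steps in the opposite order. In that order a single inner product identifies the whole step, and both estimates and both equality analyses disappear. The constant $\rho_K$ and the final subtraction in the proof of Theorem \ref{rate} come from \cite{kim}.

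Yang \cite{yang} proves finite convergence for several components under a rank condition, which is not needed for one component. That proof combines a sufficient-increase inequality with the connectedness of the set of limit points. The same paper bounds the number of steps until the objective becomes constant. Wang, Liu and So \cite{wang} prove linear convergence of a different, proximal method by computing a Kurdyka--\L{}ojasiewicz exponent. We treat one component, as \cite{kim} does, and need neither tool.

It is pointed out in \cite{wang} that the proof of local optimality in \cite{kim} treats a nonsmooth objective as smooth, leaving the claim without a rigorous proof. Kwak's procedure \cite{kwak} already guards against ties by a random perturbation, and the ``if'' part of our Theorem \ref{local} is his argument. The sign change in Corollary \ref{restart} is a bit flip in the sense of Markopoulos et al.\ \cite{markopoulos}. Our first example shows that some such safeguard is necessary, even with the initialization of \cite{kim}.

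\section{Kernel-based $L_1$-norm PCA Formulations} \label{formulations}

Let $\phi_i=\Phi(a_i)$, $1\le i\le n$, be the images of the observations in a real inner product space $F$ of any dimension. We write $u^Tv$ for the inner product and $\|u\|$ for its norm. The kernel matrix is $K_{ij}=\phi_i^T\phi_j$, and as in \cite{kim} we assume $K_{ii}>0$. With $f(x)=\sum_{i}|\phi_i^Tx|$, the problem is
\begin{equation} \label{original}
\text{maximize } f(x) \quad\text{subject to } \|x\|=1 .
\end{equation}
It is recast in \cite{kim} as
\begin{equation} \label{recast}
\text{minimize } \|x\| \quad\text{subject to } f(x)=1 .
\end{equation}
Both ask for a direction that maximizes $f(x)/\|x\|$.

The \emph{sign vector} of $x$ has entries $\sgn(\phi_i^Tx)$, and $x$ has a \emph{tie} if $\phi_i^Tx=0$ for some $i$. Since \cite{kim} does not specify $\sgn(0)$, we allow any fixed value in $\{-1,0,1\}$. If $c\in[-1,1]^n$ and $y=\sum_i c_i\phi_i$, then term by term
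\begin{equation} \label{support}
y^Tx\le f(x)\quad\text{for all } x\in F,
\end{equation}
with equality when $c$ is the sign vector of $x$.

\section{Algorithm} \label{algorithm}

Starting from any $x^0$ with $f(x^0)=1$, the method of \cite{kim} sets
\begin{equation} \label{step}
c_i^k=\sgn(\phi_i^Tx^k),\quad y^k=\sum_i c_i^k\phi_i,\quad x^{k+1}=\frac{y^k}{f(y^k)} .
\end{equation}
If $f(x^k)=1$, then \eqref{support} at $x^k$ and at $y^k$ gives, in turn,
\begin{equation} \label{basic}
(y^k)^Tx^k=1,\qquad 0<\|y^k\|^2\le f(y^k).
\end{equation}
Hence $x^{k+1}$ is defined and $f(x^{k+1})=1$, so \eqref{basic} holds for all $k$.\footnote{One formula in \cite{kim} has $(c^k)^TKc^k$ in place of the denominator $f(y^k)$. The sign vectors are the same either way. The convergence analysis in \cite{kim} concerns the feasible iterates \eqref{step}.}

Because $\phi_i^Ty^k=(Kc^k)_i$, the method can be run on sign vectors alone, as in Algorithm \ref{alg}. In \cite{kim}, $x^0=\phi_j/f(\phi_j)$ for an index $j$ maximizing $f(\phi_j)/\|\phi_j\|$. Our proofs do not use this choice.

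\begin{algorithm}[ht]
\caption{$L_1$-norm Kernel PCA \cite{kim}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $K$ and the sign vector $c^0$ of $x^0$
\FOR{$k=0,1,2,\ldots$}
\STATE $c^{k+1}\leftarrow\sgn(Kc^k)$
\STATE {\bfseries if} $(c^k-c^{k+1})^TK(c^k-c^{k+1})=0$, {\bfseries return} $c^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tested quantity equals $\|y^k-y^{k+1}\|^2$. If it first vanishes at $k=k^*$, we denote the outputs by
\[
x^*=x^{k^*+1},\quad c^*=c^{k^*+1},\quad y^*=y^{k^*+1}=y^{k^*}.
\]
Continuing \eqref{step} gives $x^k=x^*$ for all $k>k^*$.

\section{Convergence Analysis} \label{convergence}

We first describe a single iteration. Termination, the rate and local optimality follow in that order, numbered as in \cite{kim}.

\begin{lemma} \label{projection}
Let $r_k=(y^k)^Tx^{k+1}$. Then $0<r_k\le1$, and $x^{k+1}$ is the orthogonal projection of $r_kx^k$ onto the line spanned by $y^k$. In particular, $\|x^{k+1}\|<\|x^k\|$ unless $x^{k+1}=x^k$.
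\end{lemma}

\begin{proof}
By \eqref{basic}, $r_k=\|y^k\|^2/f(y^k)\in(0,1]$ and
\[
(y^k)^T(r_kx^k-x^{k+1})=r_k-r_k=0 .
\]
As $x^{k+1}$ lies on the line, it is the projection. Multiplication by $r_k$ and orthogonal projection each shorten every vector that they move.
\end{proof}

\begin{theorem} \label{finite}
Algorithm \ref{alg} terminates.
\end{theorem}

\begin{proof}
If it does not stop at iteration $k$, then $y^{k+1}\ne y^k$. So $x^{k+1}\neq x^k$, and $\|x^{k+1}\|<\|x^k\|$ by Lemma \ref{projection}. This cannot go on forever, since $x^{k+1}$ is determined by $c^k$, which lies in a finite set.
\end{proof}

To state the rate, let $\rho_K$ be the largest value below $1$ taken by $c^TKc/\|Kc\|_1$ over $c\in\{-1,1\}^n$ with $Kc\ne0$. This is the constant in the proof in \cite{kim}. We take an empty maximum to be $0$, and $0^0=1$.

\begin{theorem} \label{rate}
For every start $x^0$, there is $\rho\in[0,1)$ such that
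\begin{equation} \label{linear}
\|x^k\|-\|x^*\|\le\rho^k\big(\|x^0\|-\|x^*\|\big)\quad\text{for all } k\ge0 .
\end{equation}
If no iterate has a tie, one can take $\rho=\rho_K$.
\end{theorem}

\begin{proof}
The ratios $\|x^{k+1}\|/\|x^k\|$ with $k<k^*$ are finite in number, and we have just seen that each is below $1$. Let $\rho\in[0,1)$ be any upper bound for them. For $k\le k^*$,
\[
\|x^k\|-\|x^*\|\le\rho^k\|x^0\|-\|x^*\|\le\rho^k\big(\|x^0\|-\|x^*\|\big).
\]
For $k>k^*$, the left side of \eqref{linear} is zero and the right side is nonnegative. This proves the first statement.

Now suppose there are no ties, and let $k<k^*$. Since $c^k\ne c^{k+1}$, some term of $r_k=\sum_i c_i^k\phi_i^Tx^{k+1}$ is negative, so $r_k<f(x^{k+1})=1$. Also $r_k=(c^k)^TKc^k/\|Kc^k\|_1$. By Lemma \ref{projection}, $\|x^{k+1}\|/\|x^k\|\le r_k\le\rho_K$.
\end{proof}

Theorems 1 and 2 of \cite{kim} are now proved in full. Here, as there, $\rho$ depends on the data, so \eqref{linear} does not by itself bound the number of iterations by a polynomial in $n$.

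Theorem 3 of \cite{kim} asserts that $\bar x=x^*/\|x^*\|$ is always a local maximizer of \eqref{original}. Section \ref{worst} refutes this. The correct statement is as follows.

\begin{theorem} \label{local}
The point $\bar x$ is a local maximizer of \eqref{original} if and only if it has no tie. In that case it is a strict local maximizer.
\end{theorem}

\begin{proof}
We have $\bar x=y^*/\|y^*\|$, and its sign vector is $c^*$. Thus $f(\bar x)=(y^*)^T\bar x=\|y^*\|$.

If there is no tie, every unit vector $x\ne\bar x$ close enough to $\bar x$ also has sign vector $c^*$. Then $f(x)=(y^*)^Tx<\|y^*\|$.

If $\phi_j^T\bar x=0$, take any $t\ne0$ with $c_j^*+t\in[-1,1]$, and let $w=y^*+t\phi_j$. By \eqref{support} with $x=y=w$, and then by Pythagoras' theorem,
\begin{equation} \label{escape}
f(w/\|w\|)\ge\|w\|>\|y^*\|=f(\bar x).
\end{equation}
Since $|t|$ can be arbitrarily small, $\bar x$ is not a local maximizer.
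\end{proof}

A tie at the output shows up as a zero entry of $Kc^*$, and \eqref{escape} tells us how to leave it using only $K$.

\begin{corollary} \label{restart}
Whenever Algorithm \ref{alg} stops with $(Kc^*)_j=0$ for some $j$, change one such entry $c_j^*$ to a different value in $\{-1,1\}$, call the result $c$, and restart from the sign vector $\sgn(Kc)$. This procedure terminates, and its normalized output is a strict local maximizer of \eqref{original}. Its distinct iterates, in order, satisfy \eqref{linear} for some $\rho<1$.
\end{corollary}

\begin{proof}
The restart point is $w/f(w)$ with $w=\sum_ic_i\phi_i$. By \eqref{escape}, its norm is less than $1/f(\bar x)=\|x^*\|$. So every move still lowers the norm and ends in a fixed finite set, which is all that the proofs of termination and of \eqref{linear} used. The last output has no tie, and Theorem \ref{local} applies.
\end{proof}

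\section{Toy Examples} \label{examples}

Both examples use the linear kernel on $\mathbb{R}^2$. Their features have mean zero and equal variances, so the standardization assumed in \cite{kim} only rescales them.

\subsection{Termination at the Worst Direction} \label{worst}

Take the four points $(\pm1,\pm1)$, for which
\[
f(x)=2|x_1+x_2|+2|x_1-x_2|=4\max(|x_1|,|x_2|).
\]
By symmetry, we may suppose that the initialization of \cite{kim} selects $(1,1)$, so that $x^0=(1/4,1/4)$. The points $\pm(1,-1)$ both receive the weight $\sgn(0)$ and cancel. Hence $y^0=(2,2)$ and $x^1=x^0$, whatever value $\sgn(0)$ has. The algorithm stops with $f(\bar x)=2\sqrt2$. This is the \emph{minimum} of $f$ on the unit circle, and every other nearby direction is better.

\subsection{Dependence of the Rate on the Start}

Take the points $(1,0)$, $(0,1)$, $(-1,-1)$, and let $\sgn(0)=1$. For $0<\epsilon<1$, the iteration runs through
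\[
x^0=\Big(\frac12,-\frac\epsilon2\Big),\quad x^1=\Big(\frac12,0\Big),\quad x^2=x^*=\Big(\frac14,\frac14\Big),
\]
with a tie at $x^1$. As $\epsilon\to0$,
\[
\frac{\|x^1\|-\|x^*\|}{\|x^0\|-\|x^*\|}=\frac{2-\sqrt2}{2\sqrt{1+\epsilon^2}-\sqrt2}\longrightarrow1 .
\]
So no single $\rho<1$ satisfies \eqref{linear} for all starts, and the hypothesis in the second statement of Theorem \ref{rate} cannot be dropped.

\section{Conclusion}

An iteration of the fixed-point method for $L_1$-norm kernel PCA shrinks the current point and projects it onto a line. Together with the finiteness of the set of sign vectors, this gives both the termination theorem and the linear rate of Kim and Klabjan. The output is locally optimal precisely when it has no tie, and changing one sign at each tied output is enough to reach a local optimum on every input.

\end{document}
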